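\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
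\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Tr}{^{\mathrm{T}}}

\begin{document}

\title{Approximate Sparse Recovery from $2k$ Measurements via Signal-Independent Reweighting: Network Construction and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reweighted-RNN of Luong, Joukovsky and Deligiannis is motivated by reweighted $\ell_1$ minimization, yet its weights are trained parameters that do not adapt to the signal. This paper determines how many measurements such weights can save. The task is to recover, to a given accuracy, every bounded $k$-sparse code on $N$ given atoms from $n$ noiseless measurements, where $2\le k\le N/2$. The network starts from zero, has identity reweighting matrices, and uses one step size no larger than the inverse Lipschitz constant. Its dictionary may contain extra atoms. If the weights are the same in all layers, as in the $\ell_1$-$\ell_1$-RNN, we prove that error $1/4$ requires $n=\Omega(k\log(eN/k))$ at every depth and width. If the weights vary across layers, then $n=2k$ suffices, which no decoder can improve. The construction applies to every sensing matrix of full row rank that is injective on $k$-sparse vectors, and it appends $16n+15$ atoms that depend on the accuracy. A variant with more extra atoms has depth polynomial in $\binom Nk$, a restricted condition number and the inverse accuracy. More generally, such networks approximate every odd continuous decoder on a ball, although each layer is a nonexpansive proximal gradient step for a convex problem.
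\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} a sequence of signals $\bs_t\in\R^N$ observed through measurements $\bx_t=\bA\bs_t\in\R^n$, where $\bs_t=\bD\bh_t$ for a dictionary $\bD$ and a sparse code $\bh_t$. A single frame can be estimated by solving
\begin{equation}\label{eq:lasso}
\min_{\bh}\Big\{\frac12\|\bx_t-\bA\bD\bh\|_2^2+\lambda\|\bg\circ\bh\|_1\Big\},
\end{equation}
where $\bg$ is a vector of positive weights and $\circ$ is the entrywise product. A standard solver is the iterative shrinkage-thresholding algorithm (ISTA) \cite{DDD}. Exactly $2k$ measurements are needed to identify all $k$-sparse vectors \cite{CDD}. Recovering them by $\ell_1$ minimization takes on the order of $k\log(eN/k)$ measurements when $k\ge2$ \cite{CT,LN,FPRU}.

Reweighted $\ell_1$ minimization \cite{CWB} aims to narrow this gap. It solves a sequence of problems such as \eqref{eq:lasso}, and lowers the weights of the entries that are large in the current estimate. With this motivation, Luong, Joukovsky and Deligiannis \cite{LJD} introduced the reweighted-RNN, a recurrent neural network (RNN) obtained by deep unfolding \cite{GL}. It extends the $\ell_1$-$\ell_1$-RNN \cite{LLD} by a weight vector $\bg_l$ and a matrix $\bZ_l$ in each layer $l$. They argue that reweighting increases expressivity, and they support this by experiments.

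The two kinds of reweighting differ in an essential way. The weights in \cite{CWB} are computed from the measurements. Those in \cite{LJD} are fixed after training, so they carry no information on the support of the current signal. When $\bZ_l=\bI$, the network runs ISTA on a list of convex problems whose weights were chosen in advance. It is not clear that such a list can outperform the best single problem \eqref{eq:lasso}. We show that it can, and that it closes the whole gap.

\textbf{Contributions}. We take $\bZ_l=\bI$, a zero initial state and a fixed step size $1/c\le\|\bA\bD\|^{-2}$. The measurements are noiseless. Our results are the following.
\begin{itemize}
\item Let $2\le k\le N/2$. If the weights do not depend on the layer, then recovering all $k$-sparse codes in $[-1,1]^N$ with error $1/4$ requires $\Omega(k\log(eN/k))$ measurements. This holds for every depth, sensing matrix and set of extra atoms (Theorem~\ref{thm:lower}).

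\item With layer-dependent weights, any positive error is achievable for every $\bA$ of full row rank in which any $2k$ columns are independent. We append $16n+15$ atoms, which depend on the error, to the canonical basis. For fixed $k$ and a Vandermonde matrix with $2k$ rows, a second version reaches error $\eps$ with $O(\log^2(N/\eps))$ extra atoms and depth polynomial in $N/\eps$ (Theorem~\ref{thm:sparse}).

\item For every $\bA$ of rank $n\ge2$ without zero columns, networks with $16n+15$ extra atoms approximate all odd continuous decoders on a ball (Theorem~\ref{thm:universal}). This yields recovery of random sparse signals from $k+1$ measurements, and of finite sequences with $k$-sparse innovations from $2k$ measurements per frame.
\end{itemize}
These results concern the existence of parameters. We make no claim that training finds them.

\section{Recurrent Neural Networks with Signal-Independent Reweighting}\label{sec:model}

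This section fixes the model and explains how its thresholds can be programmed. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\bA^+$ is the pseudoinverse, and $\phi_\theta(u)=\mathrm{sign}(u)\max\{|u|-\theta,0\}$ is applied entrywise.

\textbf{The model}. Let $\bM=\bA\bD$. With $\bZ_l=\bI$, the network of \cite{LJD} starts frame $t$ from $\bh_t^{(0)}=\bar\bh:=\bG\bh_{t-1}$. Layer $l$ takes a gradient step of size $1/c$ on $\frac12\|\bx_t-\bM\bh\|^2$ and then applies the proximal operator of
\begin{equation}\label{eq:penalty}
\frac{\lambda_1}{c}\|\bg_l\circ\bh\|_1+\frac{\lambda_2}{c}\|\bg_l\circ(\bh-\bar\bh)\|_1 .
\end{equation}
The outputs are $\bh_t=\bh_t^{(d)}$ and $\hat\bs_t=\bD\bh_t$.

We have $\bar\bh=\bzero$ in the first frame if $\bh_0=\bzero$, and in every frame if $\bG=\bzero$. The recursion then becomes $\bh^{(0)}=\bzero$ and
\begin{equation}\label{eq:cell}
\bh^{(l)}=\phi_{\bth_l}\Big(\bh^{(l-1)}+\frac1c\bM\Tr(\bx-\bM\bh^{(l-1)})\Big),
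\end{equation}
with thresholds $\bth_l=(\lambda_1+\lambda_2)\bg_l/c$. We always require $c\ge\|\bM\|^2$, so each layer is nonexpansive in $\bh^{(l-1)}$. We call the map $\cN(\bx)=\bh^{(d)}$ a \emph{cell}. A cell is \emph{static} if $\bth_1=\dots=\bth_d$, as in the $\ell_1$-$\ell_1$-RNN.

Our constructions use $\bD=[\bI_N,\bE]$ with $\bE\in\R^{N\times q}$. We call the result a cell for $\bA$ with $q$ \emph{extra atoms}. Its first $N$ units are the \emph{signal units}.

\textbf{Voting programs}. Fix $\vartheta\ge0$ and $0<\gamma\le1$, and define
\begin{align}
\psi(\bx)&=(\bx,\phi_\vartheta(\bx))\in\R^{2n},\nonumber\\
V_\gamma(r,v)&=v+\phi_\gamma(r-v)=\mathrm{median}\{r-\gamma,v,r+\gamma\}.\label{eq:vote}
\end{align}
Thus $V_\gamma$ moves $r$ toward $v$ by at most $\gamma$. A \emph{vote} is a pair $(j,\bw)$ with $1\le j\le N$ and $\bw\in\R^{2n}$. It acts on $\br\in\R^N$ by
\[
r_j\leftarrow V_\gamma\big(r_j,\langle\bw,\psi(\bx)\rangle\big).
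\]
A \emph{program} is a finite list of votes, applied to $\br=\bzero$. Its output is denoted by $\br(\bx)$. Programs can approximate medians of linear forms in $\psi(\bx)$, and Appendix~\ref{app:median} shows that such medians suffice for decoding.

\textbf{The proposed construction}. The main step of this work is that a cell can execute any program.

\begin{proposition}\label{prop:sim}
Let $\bA\in\R^{n\times N}$ have rank $n\ge2$ and $\|\bA\|=1$, and let the entries $\beta_j$ of its first row satisfy $|\beta_j|\ge\beta>0$. Consider a program of $R\ge2$ votes, each with $\|\bw\|_1\le W$, where $W\ge1$. For every $\eps\in(0,1)$ there is a cell for $\bA$ with positive thresholds such that, for all $\|\bx\|\le1$,
\[
\cN(\bx)=(\bz,\bzero)\quad\text{with}\quad\|\bz-\br(\bx)\|_\infty\le\eps .
\]
The cell can be chosen to satisfy either of the following:
\begin{enumerate}
\item[(a)] $q=16n+15$;
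\item[(b)] $q=O(n^2\log^2R)$ and $d\le\big(NRW/(\beta\eps)\big)^{O(1)}$.
\end{enumerate}
The implied constants are absolute.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

The mechanism resembles a sample-and-hold circuit. All but three of the extra columns of $\bM$ are nearly equal. The corresponding units receive nearly the same increment in each layer, and each signal unit receives a fixed multiple of it. Call the accumulated increment the \emph{level}. An extra unit remembers the level at which it was released from zero, and the gradient steps drive the level to the mean of the remembered values.

The first layers store large multiples of the measurements as pairs of opposite values. Later layers erase these values in a prescribed order, which moves the level to a chosen linear form and back to zero. Such an excursion leaves no trace on an unthresholded signal unit. On a unit that is thresholded at the turning point, its net effect is a vote. Erasing consumes the stored values, so they must also be copied. The two versions of the proposition correspond to two orders of copying.

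\section{Measurement Analysis}

\subsection{Recovery criterion and lower bounds}

\textbf{Notations}. Let $\Sigma_k$ be the set of vectors in $[-1,1]^N$ with at most $k$ nonzero entries. A cell with matrix $\bM\in\R^{n\times(N+q)}$ \emph{recovers $\Sigma_k$ with error $\eps$} if
\begin{equation}\label{eq:recover}
\|\cN(\bM\bh^*)-\bh^*\|\le\eps\quad\text{for all }\bh^*\in\Sigma_k\times\{\bzero\}.
\end{equation}
As in \cite{CLWY}, the error is measured on the code. For $\bD=[\bI_N,\bE]$ and $\bh^*=(\bs,\bzero)$, the input $\bM\bh^*$ equals $\bA\bs$. In our constructions the extra units output zero, so $\|\hat\bs-\bs\|\le\eps$ as well.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $2\le k\le N/2$ and $q\ge0$. Suppose that a cell with an arbitrary matrix $\bM\in\R^{n\times(N+q)}$ and nonnegative thresholds recovers $\Sigma_k$ with error $1/4$. Then $n\ge2k$ and $d\ge9N/(16n)$. If the cell is static, then also
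\begin{equation}\label{eq:lower}
n\ge\frac{k'}{6}\ln\frac{N}{4k'},\qquad k'=\lfloor k/2\rfloor .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The bound \eqref{eq:lower} applies to the first frame of any $\ell_1$-$\ell_1$-RNN with $\bh_0=\bzero$ and $c\ge\|\bA\bD\|^2$, whatever the values of its other parameters. Neither early stopping nor a separate threshold for each unit removes the logarithm.

\subsection{Recovery guarantees for reweighted-RNN}

\begin{theorem}[Recovery from $2k$ measurements]\label{thm:sparse}
Let $1\le k\le N/2$ and $0<\eps\le1/4$. Let $\bA\in\R^{n\times N}$ have rank $n$, with any $2k$ columns linearly independent. Put
\[
\chi=\max_{0<\|\bv\|_0\le2k}\frac{\|\bA\|\,\|\bv\|}{\|\bA\bv\|},\qquad
\Gamma=\binom Nk\frac{\chi}{\eps}.
\]
There is a cell for $\bA$ with positive thresholds that recovers $\Sigma_k$ with error $\eps$. It can be chosen to satisfy either of the following:
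\begin{enumerate}
\item[(a)] $q=16n+15$;
\item[(b)] $q=O(n^2\log^2\Gamma)$ and $d\le\Gamma^{O(1)}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For example, take $A_{ij}=(j/N)^{i-1}$ with $1\le i\le2k$. Lagrange interpolation gives $\chi\le N^{O(k)}$, so the depth in (b) is $(N^k/\eps)^{O(1)}$. For fixed $k$, this is polynomial in $N/\eps$, and $q=O(\log^2(N/\eps))$. By Theorem~\ref{thm:lower}, the depth must then grow at least linearly in $N$ when $k\ge2$.

\begin{corollary}\label{cor:gap}
Let $2\le k\le N/2$ and $0<\eps\le1/4$. The least $n$ for which some cell recovers $\Sigma_k$ with error $\eps$ is $2k$. For static cells it is $\Theta(k\log(eN/k))$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:sparse}, only the upper bound for static cells remains, and it is standard. Take $\bM$ with $\|\bM\|=1$ and $O(k\log(eN/k))$ rows such that each $k$-sparse $\bs$ is the unique $\ell_1$ minimizer with its measurements \cite{CT,FPRU}. Use $c=1$ and a common threshold $\theta$. By \eqref{eq:ista} below,
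\[
\tfrac12\|\bM(\bh^{(d)}-\bs)\|^2+\theta\|\bh^{(d)}\|_1\le\theta\|\bs\|_1+\tfrac{k}{2d}.
\]
Let $\theta\to0$ and $d\theta\to\infty$. Compactness and uniqueness give $\bh^{(d)}\to\bs$ uniformly on $\Sigma_k$.
\end{proof}

Every cell is odd and continuous in $\bx$. The next result shows that there is no other restriction on what cells can approximate.

\begin{theorem}[Approximation of decoders]\label{thm:universal}
Let $\bA\in\R^{n\times N}$ have rank $n\ge2$ and no zero column. Let $\Delta$ be an odd continuous map from a closed ball centered at the origin of $\R^n$ to $\R^N$. For every $\eps>0$ there is a cell for $\bA$, with positive thresholds and $16n+15$ extra atoms, such that $\cN(\bx)=(\bz,\bzero)$ and $\|\bz-\Delta(\bx)\|\le\eps$ on that ball.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Suppose that $\bA$ is injective on a compact set $\mathcal K=-\mathcal K$. By Tietze's theorem, its inverse extends continuously from $\bA\mathcal K$ to $\R^n$, and the odd part $\Delta$ of this extension is still an extension. Theorem~\ref{thm:universal} therefore gives recovery of $\mathcal K$ with any positive error. We record two consequences.

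\begin{corollary}\label{cor:random}
Let $1\le k<N$, and let $\bA\in\R^{(k+1)\times N}$ have any $k+1$ columns independent. Let $\bs\in\Sigma_k$ be random, with a density conditionally on its support. For all $\eps,\delta>0$, some cell for $\bA$ with $16k+31$ extra atoms satisfies $\|\cN(\bA\bs)-(\bs,\bzero)\|\le\eps$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Let $\cS\not\subseteq\cS'$ be supports of size at most $k$. A column indexed by $\cS\setminus\cS'$ is outside the range of $\bA_{\cS'}$. Hence the vectors $\bs\in\R^{\cS}$ with $\bA\bs$ in that range form a proper subspace. Almost surely, then, $\bs$ is the only $k$-sparse vector with its measurements. The vectors with this property form a symmetric Borel set, which contains a symmetric compact set $\mathcal K$ of probability at least $1-\delta$. The matrix $\bA$ is injective on $\mathcal K$.
\end{proof}

\begin{corollary}\label{cor:sequence}
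Let $\bA$ be as in Theorem~\ref{thm:sparse}, and fix $\bG_0\in\R^{N\times N}$, $T\ge1$ and $\eps>0$. There is a reweighted-RNN with $\bZ_l=\bI$, $\bh_0=\bzero$, $c\ge\|\bA\bD\|^2$ and $16n+15$ extra atoms such that $\|\hat\bs_t-\bs_t\|\le\eps$ for all $t\le T$, whenever $\bs_0=\bzero$ and $\bs_t-\bG_0\bs_{t-1}\in\Sigma_k$ for all $t\le T$.
\end{corollary}
\begin{proof}
Take the decoder $\Delta$ for $\mathcal K=\Sigma_k$. Approximate it within $\eta$ by a cell on the ball of radius $\sqrt k\|\bA\|+1$, and let $\omega$ be its modulus of continuity there. Set $\bG=\mathrm{diag}(\bG_0,\bzero)$ and $\lambda_1=0$. By \eqref{eq:penalty},
\[
\bh_t=\bar\bh+\cN(\bx_t-\bM\bar\bh).
\]
The errors $e_t=\|\hat\bs_t-\bs_t\|$ thus satisfy $e_0=0$ and
\[
e_t\le\|\bG_0\|e_{t-1}+\omega(\|\bA\bG_0\|e_{t-1})+\eta,
\]
as long as $\|\bA\bG_0\|e_{t-1}\le1$. Hence $\max_{t\le T}e_t\to0$ uniformly as $\eta\to0$. By continuity, a small $\lambda_1>0$ can also be used.
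\end{proof}

The frames in Corollary~\ref{cor:sequence} need not be sparse. Only their innovations are.

\subsection{Comparison with existing recovery guarantees}

\textbf{Minimization with fixed weights}. The order in \eqref{eq:lower} is known for exact $\ell_1$ minimization \cite{LN,FPRU}, and we use the packing argument of \cite[Lemma~2.4]{FPRU}. Theorem~\ref{thm:lower} extends it to iterates that may be far from any minimizer, with arbitrary weights and constant error.

\textbf{Adaptive reweighting}. Khajehnejad et al.\ \cite{KXAH} proved that a two-step reweighted method raises the weak recovery threshold of $\ell_1$ minimization for Gaussian matrices and certain amplitude distributions. Their weights depend on the signal. Ours do not, and they reach the identifiability limit for all sparse signals. The price is an enlarged dictionary and a much larger running time.

\textbf{Unfolded networks}. The convergence result invoked in \cite{LJD} is that of Chen et al.\ \cite{CLWY}. It gives depth logarithmic in $1/\eps$, using learned matrices and a coherence condition that requires $n\gtrsim k^2$. Xin et al.\ \cite{XWGWW} showed that learned matrices and adaptive activations relax the restricted isometry conditions of unfolded hard thresholding. In Theorem~\ref{thm:sparse}, only the thresholds vary across layers, and the independence condition on $\bA$ is the one that every decoder needs.

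\textbf{General networks}. Bamberger, Heckel and Krahmer \cite{BHK} obtained approximate sparse recovery under the same independence condition, with two hidden ReLU layers of unspecified width and unconstrained matrices. Williams et al.\ \cite{WPR} proved universality of wide random networks in which only the biases are trained. They use biases to mask units, as we use large thresholds. In \eqref{eq:cell}, by contrast, all connections are tied to $\bM$, every layer is nonexpansive, and the width $N+16n+15$ does not depend on the accuracy.

\textbf{Earlier ideas in the proofs}. Decoding by a vote over all subsets goes back to Reed and Solomon \cite{RS}, and medians of linear estimates are standard in sketching \cite{CCF}. Lemma~\ref{lem:sweep} is a scalar case of the incremental proximal method \cite{Ber}. The density statement inside Lemma~\ref{lem:odd} is a classical property of the hemispherical transform \cite{Rub}.

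\section{Conclusions}

For uniform recovery of sparse codes by the cells \eqref{eq:cell}, letting the weights vary across layers lowers the number of measurements from $\Theta(k\log(eN/k))$ to $2k$. This proves an expressivity gain of the reweighted-RNN over the $\ell_1$-$\ell_1$-RNN, and it identifies the limit of that gain.

The construction is not a practical decoder. Its extra atoms are large and nearly parallel, they depend on the accuracy, and its depth grows exponentially with $k$. The lower bound concerns recovery of the code from a zero initial state. It does not cover reconstruction of a frame through a different code. We leave open whether $O(k)$ measurements suffice at a depth polynomial in both $N$ and $k$.

\appendices

\section{Proof of Proposition~\ref{prop:sim}}\label{app:sim}

A unit is \emph{open} in a layer if its threshold is $0$, and \emph{closed} if its threshold is $\infty$. We allow both values during the construction and remove them at the end. The layers remain nonexpansive, so errors made in different layers at most add up. All thresholds below are independent of $\bx$.

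\textbf{Step 1: Parameters and dictionary}. Choose integers $(b,H,\Theta)$ as follows. In case (a), let $b=2$, $H=R$ and $\Theta=4$. In case (b), let
\[
b=n\lceil\log_2R\rceil,\qquad H=\lceil\log_bR\rceil,\qquad\Theta=bH+1.
\]
In both cases, put
\[
Q=2b,\qquad m=4n\Theta+2Q,\qquad q=m+Q+3.
\]
In case (a), $q=16n+15$. In case (b), $nH\le b$, so $m\le8b^2\le b^5$. This gives
\begin{equation}\label{eq:gain}
q=O(b^2),\qquad m^H\le(bR)^5.
\end{equation}
Next, set
\begin{align*}
\delta&=\frac{\eps}{6n},&\kappa&=\frac{\delta\beta}{2W\sqrt q},\\
K&=\frac{\delta m^H}{\sigma\kappa},&\nu&=\frac{\sigma}{4\kappa K}=\frac{\sigma^2}{4\delta m^H}.
\end{align*}
The number $\sigma\in(0,\kappa]$ is chosen in Step~6. Note that $\nu\le1$ and $\kappa^2q\le1/4$.

Define $\bC\in\R^{n\times q}$ as follows, with $\be_i$ the coordinate vectors of $\R^n$. Three \emph{loading units} $p_1,p_2,p_3$ have the columns
\[
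\be_2,\qquad\be_2-\tfrac{2\nu}{5}\be_1,\qquad\be_1+\be_2 .
\]
The other $m+Q$ extra units are the \emph{bus units}. The first $4n$ of them form $n$ blocks of four. Block $i\ge2$ has the columns
\[
\be_1+\nu\be_i,\quad\be_1+\nu\be_i,\quad\be_1-\nu\be_i,\quad\be_1-\nu\be_i .
\]
All other bus units, including those of block $1$, have the column $\be_1$.

Take $\bE=(\kappa/\sigma)\bA^+\bC$ and $c=\sigma^{-2}$. Then
\[
\bar\bM:=\bM/\sqrt c=[\sigma\bA,\kappa\bC],\qquad\|\bar\bM\|^2\le\sigma^2+2\kappa^2q\le1,
\]
and a layer is the map $\bh\mapsto\phi_{\bth}(\bh+\bar\bM\Tr(\sigma\bx-\bar\bM\bh))$.

\textbf{Step 2: Loading the measurements}. Put $\bxi=\sigma\bx/\kappa=4\nu K\bx$. Suppose that, starting from a state $\bh$, a set $F$ of extra units is kept open and all other units are kept closed. Every increment on $F$ is orthogonal to $\ker\bC_F$. From the second layer on, the iteration is gradient descent for a least-squares problem. The state on $F$ therefore converges to
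\[
\Pi_F\bh_F+\bC_F^+\bxi ,
\]
where $\Pi_F$ is the orthogonal projection onto $\ker\bC_F$. We apply this to four sets in turn. Write $\bv_0=(1,1,-1,-1)$.
\begin{enumerate}
\item Let $F=\{p_1,p_2\}$. The limit has $h_{p_1}=10Kx_1+\xi_2$.

\item Let $F$ consist of $p_1$, $p_3$ and the first two units of block $1$. The kernel has the orthogonal basis $(2,-2,1,1)$, $(0,0,1,-1)$. Both bus units converge to $2Kx_1+O(\|\bxi\|)$.

\item Let $F$ be block $1$. Here $\Pi_F$ subtracts the mean, so the limit is $Kx_1\bv_0+O(\|\bxi\|)$.

\item Let $F$ be the union of all blocks. The first row of $\bC_F$ consists of ones, and row $i\ge2$ equals $\nu\bv_0$ on block $i$ and zero elsewhere. These rows are orthogonal to each other and to the vector $\bv_0$ placed on block $1$.
\end{enumerate}
The last limit is thus within $O(\sigma/\kappa)$ of the state $\bh^\circ$ that equals $Kx_i\bv_0$ on block $i$, for $1\le i\le n$, and vanishes elsewhere.

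In all four phases, the states have norm $O(K)$ and the nonzero singular values of $\kappa\bC_F$ are $\Omega(\kappa\nu)$. Since $\sigma/\kappa=4\nu K$, a total of
\begin{equation}\label{eq:d1}
d_1=O\big((\kappa\nu)^{-2}\log(2/\nu)\big)
\end{equation}
layers brings the state within $O(\sigma/\kappa)$ of $\bh^\circ$. From now on, the loading units are closed, and the signal units are open unless stated otherwise.

\textbf{Step 3: A reference trajectory}. Let $\bz$ and $\by$ be the signal and bus parts of the state. Starting from $\bh^\circ$, we first study the simplified layers
\begin{equation}\label{eq:ref}
\begin{gathered}
\varrho=-\kappa\textstyle\sum_iy_i,\\
y_i\leftarrow\phi(y_i+\kappa\varrho),\qquad z_j\leftarrow\phi(z_j+\sigma\beta_j\varrho),
\end{gathered}
\end{equation}
where each unit uses its own threshold. Step~6 compares them with the true layers.

The \emph{level} $u$ starts at $0$ and increases by $\kappa\varrho$ in each layer. The \emph{tag} of a bus unit that is not closed is $u-y_i$. The \emph{register} of signal unit $j$ is
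\begin{equation}\label{eq:register}
r_j=z_j-(\sigma/\kappa)\beta_ju .
\end{equation}
Tags and registers of open units do not change. If there are $p$ tags with sum $S$, then $\sum_iy_i=pu-S$. The next layer therefore performs
\begin{equation}\label{eq:level}
u\leftarrow(1-\kappa^2p)u+\kappa^2S .
\end{equation}
We have three operations on the multiset of tags.
\begin{itemize}
\item \emph{Deletion}. Closing a bus unit deletes its tag.

\item \emph{Insertion}. Opening a closed bus unit inserts a tag equal to the current level.

\item \emph{Settling}. We wait for $\Lambda=\lceil\kappa^{-2}\ln(4Kq/\sigma)\rceil$ layers. We then let the reference trajectory jump to the level $S/p$, keeping all tags and registers.
\end{itemize}
At the start we insert one zero tag, which is kept until the last layer, so that $p\ge1$. The only other operation on tags will be a shrinkage toward zero. By \eqref{eq:level}, each new level is a convex combination of the old level and the tags. Hence all levels and tags lie in $[-K,K]$. As $\sigma\le\kappa$ and $\sum_j\beta_j^2\le1$, a jump moves the state by at most
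\begin{equation}\label{eq:jump}
2K(1-\kappa^2)^\Lambda\sqrt{q+1}\le\sigma .
\end{equation}

A \emph{token of generation $g$} is a group of $4n$ tags, consisting of two copies of each of $\pm Km^{-g}x_i$ for $1\le i\le n$. The system is \emph{at rest} if $u=0$ and the tags consist of tokens and the permanent zero. At rest, $S=0$ and $\bz=\br$, and deleting a whole token leaves the system at rest. Initially the system is at rest with $\br=\bzero$ and one token of generation $0$.

\textbf{Step 4: Splitting a token}. We replace a token of generation $g$ by $b$ tokens of generation $g+1$, starting and ending at rest. Assume that there are at most $\Theta$ tokens, counting both the parent and its children. We treat the coordinates $i$ in turn, and write $v=Km^{-g}x_i$.
\begin{enumerate}
\item Insert zeros until there are $m+1$ tags. There were at most $4n\Theta+1$ tags, so at least $2Q$ zeros are inserted.

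\item Delete one tag $-v$ of the parent and settle. The level is $v/m$. Insert $Q$ copies of it. This uses all $m+Q$ bus units.

\item Delete both tags $v$ of the parent and $2Q-2$ of the inserted zeros. There remain $m-Q$ tags, with sum
\[
v+Qv/m-2v=-(m-Q)v/m.
\]
Settle. The level is $-v/m$. Insert $Q$ copies of it, which makes the sum $-v$.

\item Delete the other tag $-v$ of the parent and the remaining inserted zeros. The sum is zero. Settle, so that $u=0$.
\end{enumerate}
The four tags have been replaced by $Q=2b$ copies of each of $\pm v/m$, as required.

Each vote will consume one token of generation $H$. In case (b), we split in depth-first order. This supplies up to $b^H\ge R$ such tokens, with at most $bH+1$ tokens present at any time.

In case (a), we keep one reserve token. Before each vote, we split the reserve and keep one child as the new reserve. We bring the other child to generation $H=R$ by further splits, deleting one of the two children each time. At most four tokens are present. In both cases, at most $RH$ splits are made.

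\textbf{Step 5: Executing a vote}. Let $(j,\bw)$ be the next vote. Take a token of generation $H$, and put
\[
a=Km^{-H}=\delta/(\sigma\kappa).
\]
At rest, $\varrho=0$ and each bus value is the negative of its tag. For one layer, give the threshold $a\vartheta$ to one pair of opposite tags for each coordinate. The token now consists of the $2n$ pairs $\pm a\psi_i(\bx)$.

Let $\bm\ell\in\mathbb Z^{2n}$ be $-\bw/(\delta\beta_j)$ rounded toward zero, and let $P=\|\bm\ell\|_1\le W/(\delta\beta)$. Delete the pairs with $\ell_i=0$, and treat the other pairs in turn. For pair $i$, delete the tag $-\mathrm{sign}(\ell_i)a\psi_i(\bx)$. Delete its partner $|\ell_i|$ layers later, together with the first tag of the next pair.

Then $S=\mathrm{sign}(\ell_i)a\psi_i(\bx)$ in $|\ell_i|$ consecutive updates \eqref{eq:level}. A product of at most $P$ factors $1-\kappa^2p$ lies in $[1-\kappa^2qP,1]$, and $|\psi_i(\bx)|\le1$. After all $P$ updates we therefore have
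\[
\big|u-\kappa^2a\langle\bm\ell,\psi(\bx)\rangle\big|\le\kappa^2a\cdot\kappa^2qP^2\le\kappa^2a/4 .
\]
Set $v=-(\sigma/\kappa)\beta_ju$. Since $\sigma\kappa a=\delta$ and $|\beta_j|\le1$,
\[
\big|v-\langle\bw,\psi(\bx)\rangle\big|\le2n\delta+\delta/4\le\eps/2 .
\]
In the last of these layers, give signal unit $j$ the threshold $\gamma$. If $P=0$, use one layer at rest instead. By \eqref{eq:register}, the value of this unit before thresholding is $r_j-v$. Its register thus becomes
\[
v+\phi_\gamma(r_j-v)=V_\gamma(r_j,v).
\]
The other registers do not change. The remaining tags sum to zero, so one settling returns the system to rest.

After the last vote, one more layer closes all extra units. By \eqref{eq:vote},
\[
|V_\gamma(r,v)-V_\gamma(r',v')|\le\max\{|r-r'|,|v-v'|\}.
\]
By induction over the votes, the reference trajectory ends with $\|\bz-\br(\bx)\|_\infty\le\eps/2$. Since $P\le1/\kappa\le\Lambda$, the number of layers after loading is
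\begin{equation}\label{eq:d2}
d_2=O(nRH\Lambda).
\end{equation}

\textbf{Step 6: Comparison with the true layers}. At a reference state $\bh$, the true residual is $\sigma\bx-\bar\bM\bh=\varrho\be_1+\bm\zeta$, where
\[
\bm\zeta=\sigma(\bx-\bA\bz)-\kappa\nu\sum_{i=2}^n\langle\bv_0,\by_{\mathrm{block}\,i}\rangle\be_i .
\]
On the signal and bus units, $\bar\bM\Tr\varrho\be_1$ is exactly the increment in \eqref{eq:ref}. The loading units are closed. The outputs of the true and simplified layers at $\bh$ hence differ by at most $\|\bm\zeta\|$.

The norm $\|\by\|$ is initially at most $2K$, and \eqref{eq:ref} does not increase it. Neither does a jump, because the mean of the tags minimizes the sum of squared distances to them. The second term of $\bm\zeta$ therefore has norm at most $4\kappa\nu K=\sigma$. Moreover, \eqref{eq:register} gives
\[
\|\bz\|\le R\gamma+\sigma K/\kappa\le R+m^H/\kappa^2.
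\]
Thus $\|\bm\zeta\|\le\sigma L$ with $L=2+R+m^H/\kappa^2$.

We add the loading error, the errors of the $d_2$ layers and the jumps \eqref{eq:jump}. The true and reference outputs differ by
\begin{equation}\label{eq:total}
O\big(\sigma/\kappa+\sigma LnRH\Lambda\big).
\end{equation}
The numbers $\kappa$, $L$ and $H$ do not depend on $\sigma$, and
\[
\Lambda=\Big\lceil\kappa^{-2}\ln\frac{4\delta qm^H}{\kappa\sigma^2}\Big\rceil.
\]
So \eqref{eq:total} is at most $\eps/4$ for small $\sigma$.

In case (b), \eqref{eq:gain} shows that $1/\delta$, $1/\kappa$, $m^H$ and $L$ are polynomial in $NRW/(\beta\eps)$. We may then take $1/\sigma$ polynomial as well. Consequently, $1/\nu$ and the depths \eqref{eq:d1} and \eqref{eq:d2} are polynomial.

Finally, the depth is finite and the inputs range over a compact set. Replace each infinite threshold by a number strictly larger than all magnitudes that occur before thresholding. Then replace each zero threshold by a sufficiently small positive number. By continuity, the output moves by at most $\eps/4$, and the formerly closed units still output zero.\hfill$\square$

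\section{Medians of Linear Forms}\label{app:median}

A finite list of numbers \emph{locates $f$ within $\eta$} if more than half of its entries are at most $f+\eta$ and more than half are at least $f-\eta$.

\begin{lemma}\label{lem:sweep}
Suppose that $v_1,\dots,v_J$ locates $f$ within $\eta$. A sweep applies $r\leftarrow V_\gamma(r,v_i)$ for $i=1,\dots,J$. Starting from $r=0$, after at least $|f|/\gamma$ sweeps we have $|r-f|\le\eta+2J\gamma$.
\end{lemma}
\begin{proof}
A sweep moves $r$ by at most $J\gamma$. Suppose that it starts at $r\ge f+\eta+J\gamma$. Then $r\ge f+\eta+\gamma$ before each update. More than half of the updates lower $r$ by exactly $\gamma$, and the others raise it by at most $\gamma$. The sweep thus lowers $r$ by at least $\gamma$ and ends with $r\ge f$. The case $r\le f-\eta-J\gamma$ is symmetric. By induction, after $i$ sweeps,
\[
|r-f|\le\max\{|f|-i\gamma,\ \eta+2J\gamma\}.\qedhere
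\]
\end{proof}

We use the following standard estimate. If $\bw$ is uniform on the unit sphere of $\R^n$, $n\ge2$, and $\|\bv\|=1$, then
\begin{equation}\label{eq:smallball}
\mathbb P\big(|\langle\bw,\bv\rangle|\le\tau\big)\le\tau\sqrt n .
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $\bA$ be as in Theorem~\ref{thm:sparse}, with $\|\bA\|=1$, and let $B=\binom Nk$. For each $j$ there is a list of $B^{O(1)}$ linear forms on $\R^n$, each of norm at most $8\chi B\sqrt n$, whose values at $\bA\bs$ locate $s_j$ within $0$ for every $k$-sparse $\bs$.
\end{lemma}
\begin{proof}
Let $\tau=1/(4B\sqrt n)$, and let $I$ be the least integer above $2B^2n\ln(3/\tau)$. We claim that there are unit vectors $\bw_1,\dots,\bw_I$ such that every unit vector $\bv$ has $|\langle\bw_i,\bv\rangle|<\tau$ for fewer than $I/B$ indices $i$.

To see this, draw them independently and uniformly, and take a $\tau$-net of the sphere with at most $(3/\tau)^n$ points. For a net point $\bv'$, the event $|\langle\bw_i,\bv'\rangle|<2\tau$ has probability at most $1/(2B)$ by \eqref{eq:smallball}. By Hoeffding's inequality, it occurs for at least $I/B$ indices with probability at most $\exp(-I/(2B^2))$. A union bound over the net proves the claim.

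For a support $\cS$ of size $k$, let $\hat\bs^{\cS}(\bx)\in\R^N$ be $\bA_{\cS}^+\bx$ padded with zeros. Consider the $2BI$ linear forms
\[
\hat s^{\cS}_j(\bx)\pm\frac\chi\tau\big\langle\bw_i,\ \bx-\bA\hat\bs^{\cS}(\bx)\big\rangle .
\]
Their norms are at most $\chi+\chi/\tau\le8\chi B\sqrt n$. Their number is $B^{O(1)}$, since $n\le N\le B$.

Let $\bx=\bA\bs$. At least one $\cS$ contains the support of $\bs$, and all its $2I$ forms equal $s_j$. For any $\cS$, the vector $\bs-\hat\bs^{\cS}$ is $2k$-sparse, so
\[
|s_j-\hat s_j^{\cS}|\le\chi\|\bx-\bA\hat\bs^{\cS}\| .
\]
By the claim, for at least $I-I/B$ indices $i$, one of the two forms is at most $s_j$ and the other is at least $s_j$. The number of forms that are at most $s_j$ is therefore at least
\[
2I+(B-1)(I-I/B)=BI+I/B>BI .
\]
The same count applies to the forms that are at least $s_j$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $F$ be an odd continuous function on the unit sphere of $\R^{2n}$, and let $\eta>0$. There is a finite list of linear forms whose values at $\by$ locate $F(\by)$ within $\eta$ for every unit vector $\by$.
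\end{lemma}
\begin{proof}
Let $\bw$ be standard Gaussian, let $a_0=(2\pi)^{-1/2}$, and let $\mathrm{He}_i$ be the probabilists' Hermite polynomials. For unit vectors $\bv$ and $\by$,
\[
\mathbb E\big[\mathrm{He}_i(\langle\bw,\bv\rangle)\,\big|\,\langle\bw,\by\rangle\big]=\langle\bv,\by\rangle^i\,\mathrm{He}_i(\langle\bw,\by\rangle).
\]
Integrating over $\langle\bw,\by\rangle>0$ gives
\[
\mathbb E\big[\mathrm{He}_i(\langle\bw,\bv\rangle)\mathbf 1\{\langle\bw,\by\rangle>0\}\big]=a_0\mathrm{He}_{i-1}(0)\langle\bv,\by\rangle^i .
\]
For odd $i$, we have $\mathrm{He}_{i-1}(0)\ne0$. The odd powers $\langle\bv,\by\rangle^i$ span the odd polynomials, which are dense among the odd continuous functions on the sphere. Take a suitable linear combination of the functions $\mathrm{He}_i(\langle\bw,\bv\rangle)$, and set it to zero outside a large ball. This yields a bounded odd function $\Xi$ such that
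\[
\tilde F(\by):=a_0^{-1}\mathbb E\big[\Xi(\bw)\mathbf 1\{\langle\bw,\by\rangle>0\}\big]
\]
is within $\eta/2$ of $F$ on the sphere.

For $\rho>\sup|\Xi|$, let $\bw'$ have the density $1+\Xi/\rho$ with respect to the Gaussian law. This is a probability density because $\Xi$ is odd. As $\rho\to\infty$,
\[
\mathbb P\big(\langle\rho\bw',\by\rangle>v\big)=\frac12+\frac{a_0}{\rho}\big(\tilde F(\by)-v\big)+O(\rho^{-2}),
\]
uniformly over unit $\by$ and bounded $v$. Fix a large $\rho$. The probability is then at most $\frac12-\frac{a_0\eta}{4\rho}$ at $v=F(\by)+\eta$, and at least $\frac12+\frac{a_0\eta}{4\rho}$ at $v=F(\by)-\eta$.

Empirical frequencies of half-spaces converge uniformly to their probabilities, almost surely \cite{VC}. A sufficiently large sample from the law of $\rho\bw'$ therefore gives the required list.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sparse} and~\ref{thm:universal}}\label{app:upper}

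\textbf{Normalization}. For $\alpha>0$ and orthogonal $\mathbf O$, replacing $(\bA,\bx,c)$ by $(\alpha\mathbf O\bA,\alpha\mathbf O\bx,\alpha^2c)$ does not change \eqref{eq:cell}. We may thus assume $\|\bA\|=1$. By \eqref{eq:smallball} and a union bound over the columns $\ba_j$ of $\bA$, we may also assume that its first row satisfies
\begin{equation}\label{eq:beta}
|\beta_j|\ge\frac{\|\ba_j\|}{2N\sqrt n}\qquad\text{for all }j.
\end{equation}
Moreover, multiplying the input and all thresholds of a cell by $\alpha$ multiplies its output by $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\eps'=\eps/(2N)$. It suffices to recover the vectors $\bs\in k^{-1/2}\Sigma_k$ with entrywise error $2\eps'$, because $2\sqrt{kN}\eps'\le\eps$. These vectors satisfy $\|\bA\bs\|\le1$ and $|s_j|\le1$.

For each $j$, take the $J=B^{O(1)}$ forms of Lemma~\ref{lem:sparse}, regarded as forms in the first $n$ entries of $\psi(\bx)$. Sweep through them $\lceil1/\gamma\rceil$ times, with $\gamma=\eps'/(2J)$. By Lemma~\ref{lem:sweep}, the resulting program has $\|\br(\bA\bs)-\bs\|_\infty\le\eps'$.

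The length $R=NJ\lceil1/\gamma\rceil$ and the bound $W=8\chi Bn$ are $\Gamma^{O(1)}$. Since $\|\ba_j\|\ge1/\chi$, \eqref{eq:beta} gives $1/\beta\le\Gamma^{O(1)}$. Proposition~\ref{prop:sim} with accuracy $\eps'$ now yields both (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may take the unit ball. Since $\Delta(\bzero)=\bzero$, multiplying $\Delta$ by an even cutoff near the origin changes it arbitrarily little. So assume that $\Delta(\bx)=\bzero$ whenever $\|\bx\|_\infty\le\vartheta$, for some $0<\vartheta\le n^{-1/2}$. We use this $\vartheta$ in $\psi$.

The odd map $\bx\mapsto\psi(\bx)/\|\psi(\bx)\|$ is injective on the compact set
\[
X=\{\bx:\|\bx\|\le1,\ \|\bx\|_\infty\ge\vartheta\}.
\]
Indeed, let $\psi(\bx')=\alpha\psi(\bx)$ with $\alpha>0$. Then $\bx'=\alpha\bx$. An entry of largest magnitude gives $\alpha\|\bx\|_\infty-\vartheta=\alpha(\|\bx\|_\infty-\vartheta)$, so $\alpha=1$.

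The map is therefore a homeomorphism of $X$ onto its image. By Tietze's theorem, followed by taking odd parts, there are odd continuous functions $F_j$ on the unit sphere of $\R^{2n}$ with
\[
\Delta_j(\bx)=\|\psi(\bx)\|\,F_j\big(\psi(\bx)/\|\psi(\bx)\|\big)\qquad\text{on }X.
\]
This identity also holds for $0<\|\bx\|_\infty<\vartheta$. For such $\bx$, the vector $\psi(\bx)$ has the same direction as $\psi(\vartheta\bx/\|\bx\|_\infty)$, and both sides vanish.

Apply Lemma~\ref{lem:odd} to each $F_j$. Since $\|\psi(\bx)\|\le\sqrt2$, the values of the resulting forms at $\psi(\bx)$ locate $\Delta_j(\bx)$ within $\sqrt2\eta$ on the whole ball. With $\eta$ and $\gamma$ small, Lemma~\ref{lem:sweep} gives a program that approximates $\Delta$ uniformly to any accuracy. Proposition~\ref{prop:sim}(a) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Dividing $\bM$ and $\bx$ by $\sqrt c$, we may assume $c=1$ and $\|\bM\|\le1$. Let $\mathbf m_j$ be the columns of $\bM$.

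\textbf{General cells}. If $n<2k$, then $\bM$ has a kernel vector supported on the first $2k$ coordinates, with largest magnitude $1$. It is the difference of two codes in $\Sigma_k\times\{\bzero\}$. These have equal measurements and distance at least $1$, which contradicts \eqref{eq:recover} with $\eps=1/4$.

For the depth, put $\bv=\bx-\bM\bh$. Then
\[
\|\bh+\bM\Tr\bv\|^2\le\|\bh\|^2+2\langle\bM\bh,\bv\rangle+\|\bv\|^2\le\|\bh\|^2+\|\bx\|^2 .
\]
Thresholding does not increase the norm, so $\|\cN(\bx)\|^2\le d\|\bx\|^2$. Some $j\le N$ has $\|\mathbf m_j\|^2\le n/N$, while recovery requires $\|\cN(\mathbf m_j)\|\ge3/4$. Hence $d\ge9N/(16n)$.

\textbf{An inequality for static cells}. Let $\bth$ be the common threshold vector, and let
\[
F(\bh)=\tfrac12\|\bx-\bM\bh\|^2+\|\bth\circ\bh\|_1.
\]
By \cite[Lemma~2.3]{BT}, for every $\bv$,
\[
F(\bh^{(l)})+\tfrac12\|\bh^{(l)}-\bv\|^2\le F(\bv)+\tfrac12\|\bh^{(l-1)}-\bv\|^2 .
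\]
Taking $\bv=\bh^{(l-1)}$ shows that $F(\bh^{(l)})$ is nonincreasing. Summing over $l$ and writing $\hat\bh=\cN(\bx)$, we get
\begin{equation}\label{eq:ista}
dF(\hat\bh)+\tfrac12\|\hat\bh-\bv\|^2\le dF(\bv)+\tfrac12\|\bv\|^2 .
\end{equation}
Put $\bw=d\bth$. Whenever $\bM\bv=\bM\hat\bh$, this reads
\begin{equation}\label{eq:fiber}
\|\bw\circ\hat\bh\|_1+\tfrac12\|\hat\bh\|^2\le\|\bw\circ\bv\|_1+\langle\hat\bh,\bv\rangle .
\end{equation}

\textbf{Packing}. Let $\omega_j=1+w_j$, and equip the range of $\bM$ with the norm
\[
\|\by\|_*=\min\{\|\bm\omega\circ\bb\|_1:\bM\bb=\by\}.
\]
By \cite[Lemma~2.3]{FPRU}, there is a family of at least $(N/(4k'))^{k'/2}$ subsets of $\{1,\dots,N\}$, each of size $k'$, whose pairwise intersections have fewer than $k'/2$ elements. For a member $I$, let
\[
\by_I=\sum_{j\in I}\mathbf m_j/\omega_j,\qquad\text{so that }\|\by_I\|_*\le k'.
\]
We claim that
\begin{equation}\label{eq:sep}
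\|\by_I-\by_{I'}\|_*>k'/8\qquad\text{for }I\ne I'.
\end{equation}
Given the claim, the balls of radius $k'/16$ around these points are disjoint and lie in a ball of radius $17k'/16$. Comparing volumes gives $(N/(4k'))^{k'/2}\le17^n$. This implies \eqref{eq:lower}, since $2\ln17<6$.

\textbf{Proof of the claim}. Suppose that \eqref{eq:sep} fails. Let $\cS$ be the symmetric difference of $I$ and $I'$, so that $k'<|\cS|\le k$. Write $\by_I-\by_{I'}=\bM\ba$, where $\ba$ is supported on $\cS$ and $|a_j|=1/\omega_j$ there. By assumption, there is a vector $\bb$ with
\[
\bM\bb=\bM\ba,\qquad\|\bm\omega\circ\bb\|_1\le|\cS|/8 .
\]
Set $\alpha=\frac12\min_{j\in\cS}\omega_j\ge\frac12$ and $\bu=\alpha\ba$. Then $\|\bu\|_\infty\le\frac12$.

We first find a code whose estimate equals $\bu$ on $\cS$. By \eqref{eq:recover}, the continuous map
\[
\bh^*\mapsto\bu+\bh^*-\cN(\bM\bh^*)_{\cS}
\]
sends the cube $[-1,1]^{\cS}$ into itself. It has a fixed point $\bh^*$ by Brouwer's theorem. The corresponding output is $\hat\bh=\bu+\be$, where $\be$ vanishes on $\cS$ and $\|\be\|\le1/4$.

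Apply \eqref{eq:fiber} with $\bv=\be+\alpha\bb$. Since $\|\hat\bh\|_\infty\le1$, its right side is at most
\[
\|\bw\circ\be\|_1+\|\be\|^2+\alpha\|\bm\omega\circ\bb\|_1.
\]
As $\bu$ and $\be$ have disjoint supports, we obtain
\begin{equation}\label{eq:contra}
\|\bw\circ\bu\|_1+\tfrac12\|\bu\|^2\le\frac1{32}+\frac{\alpha|\cS|}{8}.
\end{equation}
On the other hand, each $j\in\cS$ contributes to the left side the amount
\[
\alpha\Big(1-\frac1{\omega_j}\Big)+\frac{\alpha^2}{2\omega_j^2}\ge\alpha\Big(1-\frac1{2\omega_j}\Big)^2\ge\frac\alpha4 .
\]
Thus \eqref{eq:contra} forces $\alpha|\cS|\le1/4$. This contradicts $\alpha\ge1/2$ and $|\cS|\ge2$, and proves \eqref{eq:sep}.\hfill$\square$

\end{document}
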